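# THE OPTIMAL ASSIMILATION STEP OF THE NUMERICAL PARTICLE FILTER FOR PARTIALLY OBSERVED ODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Xiu suggested that the assimilation step of a particle filter should balance the information in the data against the accumulation of numerical error. We locate this balance for a smooth, uniformly observable ODE in $\mathbb R^d$ on a fixed time window, with a compactly supported prior, $M$ particles, and $n$ observations with Gaussian noise of fixed variance. For multinomial or stratified resampling at every step, we find the exact order in probability of the error, jointly in $n$ and $M$, except in two borderline cases. In those cases, and for resampling triggered by the effective sample size, we find it up to logarithms when $n$ is a power of $M$. If part of the state is seen only through time derivatives of the output, the error on a uniform grid first falls and then rises with $n$. For a scalar output, $d\ge2$ and multinomial resampling at every step, the best step is $\Delta T\asymp M^{-6/(3d+2)}$, and sufficiently small steps make the filter inconsistent. Graded observation times remove the loss up to an arbitrarily small power.

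*Key words and phrases.* Data assimilation, particle filter, observability, assimilation step, resampling.

## 1. Introduction

Data assimilation estimates the state of a dynamical system from a model and from noisy measurements, which usually cover only some of its components. The particle filter (PF) [11] represents the posterior by $M$ model trajectories, reweighting and resampling them as measurements arrive. For a fixed number $n$ of measurements, its error is of order $M^{-1/2}$ [8, 9].

Much less is known when $n$ grows on a fixed time window. Han, Li and Xiu [12] studied the numerical particle filter (NPF), in which an ODE with random input is integrated numerically between observations. Their bounds deteriorate as the assimilation step $\Delta T$ decreases, as do those for the ensemble Kalman filter in [15]. They concluded that $\Delta T$ should be a compromise. However, their bounds are one-sided and concern the distance to the optimal filter, which itself improves with $n$. They do not show that more data can make the estimate of the true state worse.

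Several other works are related. The closest is Chopin's study of a fixed parameter with nonsingular Fisher information [6, Section 3.2], where resampling is shown to increase the asymptotic variance as $M\to\infty$. Saturation of the error of a regularized filter is analyzed in [4]. Frequent resampling with weakly informative observations is treated in [7], and collapse in high dimension in [3]. Measurement times for the PF are optimized numerically in [2]. We are not aware of a result that gives the best step for a given ensemble size.

In this paper we determine that step for smooth, uniformly observable ODEs with a compactly supported prior and Gaussian observation noise. We obtain matching upper and lower bounds, which remain valid after the PF has ceased to approximate the posterior. For example, for a system with one position and one velocity, of which only the position is measured, the NPF of [12] has error of order
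$$n^{-1/2}+n^{1/2}M^{-3/4}\qquad(n\le M^{3/2}),$$
up to a logarithmic factor. The best choice is $n\asymp M^{3/4}$. For $n\ge M^{3/2}$ the error is of order one, although the optimal filter has error $n^{-1/2}$.

The reason is that early observations say almost nothing about the hidden components. If they are dense, resampling spends the whole ensemble on fitting the observed components, and the hidden ones are frozen before they become visible. Stratified and adaptive resampling postpone this effect but do not remove it.

Our proofs use the martingale structure of the unnormalized particle measure [5, 9]. Two further ideas are borrowed. Survival in a varying environment is governed by the sum of the reciprocal mean family sizes [1], and particle genealogies can be compared with a neutral Wright–Fisher model [13].

Section 2 formulates the problem. Section 3 contains estimates for the likelihood and for resampling. The error rates and the optimal step are derived in Section 4, and Section 5 gives examples.

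## 2. Formulation of the problem

### 2.1. State-space model

Consider, for $0\le t\le1$,
$$\frac{du}{dt}=f(t,u),\qquad u(0)=\theta\in\Theta\subset\mathbb R^d,\qquad y(t,\theta)=g(t,u(t,\theta)).$$
Random parameters are included in $u$ as components with zero derivative. The true initial state $\theta^\circ$ is fixed, and the data are
$$v_k=y(t_k,\theta^\circ)+\varepsilon_k,\qquad t_k=(k/n)^\beta,\qquad 1\le k\le n,$$
with independent standard Gaussian vectors $\varepsilon_k$. The exponent $\beta\in(0,1]$ is fixed. The uniform grid, with $\Delta T=1/n$, is the case $\beta=1$.

Constants $c,C>0$ do not depend on $n$ or $M$, and $\asymp$ denotes equality up to such constants. We assume the following throughout.

**(A0)** The functions $f,g$ are smooth, $\Theta$ is compact, and solutions starting in $\Theta$ exist on $[0,1]$. The prior $\pi$ has a bounded density on $\Theta$, which is bounded away from zero near the interior point $\theta^\circ$.

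**(A1)** The numerical solution satisfies $|\tilde u_k(\theta)-u(t_k,\theta)|\le C/n$ for all $k\le n$ and $\theta\in\Theta$.

**(A2)** There are bi-Lipschitz coordinates $\theta\mapsto x=(x_0,\dots,x_r)$, with $x_j\in\mathbb R^{d_j}$, $d_j\ge1$ and $\sum_jd_j=d$, such that for each $m\le r$ and all $\theta,\theta'\in\Theta$,
$$\sum_{j\le m}|\partial_t^jy(0,\theta)-\partial_t^jy(0,\theta')|\asymp\sum_{j\le m}|x_j-x_j'|.$$

For large $n$, (A1) holds for any scheme of order at least one with steps $\Delta t\le C/n$.

Assumption (A2) is a uniform observability condition in the spirit of [10]. The block $x_j$ first appears in the $j$th derivative of the output. The condition holds for every observable linear time-invariant system, where $d_0+\dots+d_j$ is the rank of the first $j+1$ block rows of the observability matrix. Full observation is the case $r=0$, and a scalar output has $r=d-1$ and all $d_j=1$.

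We normalize $x(\theta^\circ)=0$ and also write $\pi$ for the prior of $x$. Its density is again bounded, and bounded below near $0$.

### 2.2. Numerical particle filter

Draw $\theta_1,\dots,\theta_M$ independently from $\pi$, and propagate them with the numerical scheme. At $t_k$, multiply each weight by the likelihood of $v_k$ and normalize. Then resample by one of the following rules.

- **(R1)** Multinomial resampling at every step. This is the NPF of [12].
- **(R2)** Stratified resampling at every step. One uniform point is drawn in each interval $((m-1)/M,m/M]$, and the inverse cumulative weight function is applied. The particles are kept in their order.
- **(R3)** Multinomial resampling only when the effective sample size $(\sum_m w_m^2)^{-1}$ of the normalized weights is below $\vartheta M$, for a fixed $\vartheta\in(0,1)$.

Put $\kappa=2$ for (R2) and $\kappa=1$ otherwise.

Every particle is a copy of one of the initial trajectories. Let $p_k^i$ be the total weight of the copies of $\theta_i$ at the end of step $k$, and write $x^i=x(\theta_i)$. We call the label $i$ *alive* at step $k$ if $p_k^i>0$. The error is the root mean square distance of the final ensemble from the truth,
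$$E=\Big(\sum_ip_n^i\,|\tilde u_n(\theta_i)-u(1,\theta^\circ)|^2\Big)^{1/2}.$$

**Definition 2.1.** We write $E\asymp_Pe(n,M)$ if for every $\delta>0$ there are $K$ and $n_0$ such that $\mathbb P(K^{-1}e\le E\le Ke)\ge1-\delta$ for all $n,M\ge n_0$. The probability is over the observation noise and the algorithm.

By Gronwall's inequality the flow is bi-Lipschitz on $\Theta$. Hence
$$cX-C/n\le E\le CX+C/n,\qquad X=\Big(\sum_ip_n^i|x^i|^2\Big)^{1/2}.\tag{1}$$
All the rates below are much larger than $1/n$, so it suffices to estimate $X$.

## 3. Estimates for the likelihood and for resampling

### 3.1. The likelihood

For real $k\in[1,n]$ and $R\ge1$, put $t_k=(k/n)^\beta$ and define
$$\|x\|_k=k^{1/2}\max_jt_k^j|x_j|,\qquad \rho_j(k,R)=\min\{1,Rk^{-1/2}t_k^{-j}\},$$
$$V(k,R)=\prod_j\rho_j(k,R)^{d_j},\qquad V_k=V(k,1).$$
Note that $V(1,R)=1$. With $Q=d(r+\frac12)$ and $s\le k$, the definitions give
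$$(k/s)^{1/2}\|x\|_s\le\|x\|_k\le(k/s)^{r+1/2}\|x\|_s,\tag{2}$$
$$V(k,R)\le V(s,R)\le(k/s)^QV(k,R),\qquad V_k\le V(k,R)\le R^dV_k.\tag{3}$$
By (A0), for each fixed $c>0$,
$$\pi(\|x\|_k\le R)\asymp V(k,R),\qquad\int e^{-c\|x\|_k^2}\,d\pi\le CV_k.\tag{4}$$

**Lemma 3.1.** *[Output distance] Let $\Delta(t)=y(t,\theta)-y(t,\theta')$. For every integer $k\le n$,*
$$\sup_{t\le t_k}|\Delta(t)|\le Ck^{-1/2}\|x-x'\|_k,\qquad\sum_{s\le k}|\Delta(t_s)|^2\ge c\|x-x'\|_k^2-C.$$

*Proof.* Put $A=k^{-1/2}\|x-x'\|_k$, and let $P(t)=\sum_{j\le r}b_jt^j$ be the Taylor polynomial of $\Delta$ at $0$. Since $t_k\le1$, (A2) gives $\max_jt_k^j|b_j|\asymp A$. The function $\partial_t^{r+1}y$ is uniformly Lipschitz in $\theta$. So for $t\le t_k$,
$$|\Delta(t)-P(t)|\le Ct_k^{r+1}|x-x'|\le Ct_kA.$$
This proves the first bound.

Next, $P(t_s)=\sum_jb_jt_k^j(s/k)^{\beta j}$. The matrices $k^{-1}\sum_{s\le k}(s/k)^{\beta(j+j')}$ converge to the positive definite Gram matrix of the functions $z^{\beta j}$ on $[0,1]$. Thus, for $k$ above some constant,
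$$\Big(\sum_{s\le k}|\Delta(t_s)|^2\Big)^{1/2}\ge(c-Ct_k)\|x-x'\|_k.$$
This gives the second bound when $t_k\le\tau$, for a small constant $\tau$. For a general large $k$, apply it at $\lfloor\tau^{1/\beta}k\rfloor$ and use (2). For bounded $k$, the quantity $\|x-x'\|_k$ is bounded. □

Let
$$L_k(\theta)=\exp\Big(-\frac12\sum_{s\le k}\big(|v_s-g(t_s,\tilde u_s(\theta))|^2-|\varepsilon_s|^2\big)\Big).$$
This is the numerical likelihood, up to a factor independent of $\theta$. Divide the steps into dyadic blocks $I_l=\{k\le n:2^l\le k<2^{l+1}\}$.

We use the following consequence of Dudley's entropy bound and Gaussian concentration [14, Chapters 3 and 11]. Let $G$ be a continuous centered Gaussian process on a subset of the ball of radius $R$ in a $d$-dimensional normed space. Suppose that $G(0)=0$ and $\operatorname{Var}(G(x)-G(x'))\le b^2\|x-x'\|^2$. Then
$$\mathbb P(\sup|G|>z)\le C\exp\big(-cz^2/(bR)^2\big),\tag{5}$$
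where $c$ and $C$ depend only on $d$.

**Lemma 3.2.** *[Likelihood bounds] There are constants $c_0,C_0>0$ and $a\in(0,1]$, and random variables $B_l\ge1$ with $\mathbb EB_l^a\le C$, such that*
$$B_l^{-1}e^{-C_0\|x\|_k^2}\le L_k(\theta)\le B_le^{-c_0\|x\|_k^2}\qquad(k\in I_l,\ \theta\in\Theta).\tag{6}$$

*Proof.* Put $\Delta_s=y(t_s,\theta)-y(t_s,\theta^\circ)$ and $G_k=\sum_{s\le k}\varepsilon_s\cdot\Delta_s$. By (A1),
$$\log L_k=G_k-\frac12\sum_{s\le k}|\Delta_s|^2+\sum_{s\le k}O\Big(\frac{1+|\varepsilon_s|}{n}\Big).\tag{7}$$
The last sum is bounded in modulus by $U=Cn^{-1}\sum_{s\le n}(1+|\varepsilon_s|)$, and $\mathbb Ee^U\le C$ by Jensen's inequality.

Let $m=\max I_l$ and $S(R)=\max_{k\le m}\sup_{\|x\|_m\le R}|G_k|$. Lévy's inequality for sums of independent symmetric random vectors, (5) and Lemma 3.1 give $\mathbb P(S(R)>z)\le Ce^{-cz^2/R^2}$. For a fixed $\epsilon>0$, put $\zeta=\sup_{k\le m,\,\theta}(|G_k|-\epsilon\|x\|_m^2)$. Then
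$$\mathbb P(\zeta>z)\le\mathbb P(S(1)>z)+\sum_{j\ge0}\mathbb P\big(S(2^{j+1})>z+\epsilon4^j\big)\le Ce^{-cz}.$$
For $k\in I_l$ we have $\|x\|_m\asymp\|x\|_k$. Choose $\epsilon$ small, use Lemma 3.1 in (7), and take $B_l=Ce^{\zeta+U}$. □

The lemma also applies to the exact likelihood. With (4), it shows that the optimal filter is at root mean square distance $\asymp_Pn^{-1/2}$ from the truth. By the triangle inequality, $E$ therefore differs by $O_P(n^{-1/2})$ from the quadratic Wasserstein distance between the NPF and the optimal filter.

### 3.2. Resampling

Let $\mathcal F_0$ be generated by all the data and the initial particles. Let $\mathcal F_k$ include in addition the resampling up to step $k$. Put $Z_0=L_0=1$ and
$$Z_k=Z_{k-1}\sum_ip_{k-1}^i\frac{L_k(\theta_i)}{L_{k-1}(\theta_i)},\qquad q_k^i=\frac{Z_k}{L_k(\theta_i)},\qquad W_k^i=Mp_k^iq_k^i.$$
The variables $Z_k$ and $q_k^i$, and the decision to resample at step $k$, are $\mathcal F_{k-1}$-measurable. The weight of label $i$ just before resampling is $W_{k-1}^i/(Mq_k^i)$. Since resampling is unbiased, each $W^i$ is a nonnegative martingale with $W_0^i=1$. Moreover,
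$$p_k^i=\frac{W_k^iL_k(\theta_i)}{MZ_k},\qquad Z_k=\frac1M\sum_iW_k^iL_k(\theta_i).\tag{8}$$

For $k\in I_l$, (6) bounds $Z_k/B_l$ by $M^{-1}\sum_iW_k^i\exp(-c_0\|x^i\|_{2^l}^2)$. This is a nonnegative martingale in $k$, with mean at most $CV_{2^l}$. By the maximal inequality, its supremum exceeds $zV_{2^l}$ with probability at most $C/z$. After enlarging $B_l$ and decreasing $a$, we may therefore add to Lemma 3.2 the bound
$$Z_k\le B_lV_k\qquad(k\in I_l).\tag{9}$$

For a set $A$ of labels, write $W_k(A)=\sum_{i\in A}W_k^i$. Let $\Gamma_k(A)$ be the sum of $(\max_{i\in A}q_s^i)^\kappa$ over the resampling times $s\le k$.

**Lemma 3.3.** *[Survival] If $A$ is nonempty and $\mathcal F_0$-measurable, and $h>0$, then*
$$\mathbb P\big(\exists k:\ \Gamma_k(A)\le h,\ W_k(A)<|A|/2\ \big|\ \mathcal F_0\big)\le4h/|A|.$$

*Proof.* The martingale changes only at resampling times. For multinomial resampling, the conditional variance of $W_s(A)$ is at most $\sum_{i\in A}W_{s-1}^iq_s^i$.

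For stratified resampling, the copies of each label are consecutive, so they occupy an interval of cumulative weight. At most two strata have a random outcome for that interval. Within one stratum, the indicators of different labels are negatively correlated. The conditional variance is thus at most $\sum_{i\in A}(q_s^i)^2$.

Stop $W(A)$ just before $\Gamma(A)$ exceeds $h$. This is a stopping time because $\Gamma(A)$ is predictable. The stopped martingale has variance at most $h|A|$. For $\kappa=2$ this is immediate. For $\kappa=1$ it follows on writing $W_{s-1}(A)=\mathbb E[W_n(A)\mid\mathcal F_{s-1}]$ and summing over $s$. Kolmogorov's inequality completes the proof. □

**Lemma 3.4.** *[Extinction] Let $b>0$ be $\mathcal F_0$-measurable. Under (R1), for integers $1\le\ell\le\min(k,M)$,*
$$\mathbb P\big(p_k^i>0,\ q_s^i\ge b\text{ for }k-\ell<s\le k\ \big|\ \mathcal F_0\big)\le\frac{19}{\ell b}.$$
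*For $\ell=1$ this also holds under (R2).*

*Proof.* A label that is alive after resampling at step $k$ has $W_k^i\ge q_k^i$. Markov's inequality settles the case $\ell=1$.

For (R1), put $\xi_s=W_s^i/b$ and $q=q_s^i/b$. Suppose that $q\ge1$, $\xi_{s-1}\le M/12$ and $0<\lambda\le1$. The number of copies is conditionally binomial, so
$$\mathbb E[e^{-\lambda\xi_s}\mid\mathcal F_{s-1}]=\Big(1-\frac{\xi_{s-1}}M\,\frac{1-e^{-\lambda q}}q\Big)^M\ge\Big(1-\frac{\xi_{s-1}}M(1-e^{-\lambda})\Big)^M\ge e^{-(\lambda-\lambda^2/4)\xi_{s-1}}.$$
The last step uses $1-e^{-\lambda}\le\lambda-\lambda^2/3$ and $\log(1-z)\ge-z-z^2$ for $0\le z\le\frac12$.

Set $\lambda_k=1$ and $\lambda_{s-1}=\lambda_s-\lambda_s^2/4$. Then $1/\lambda_{s-1}\ge1/\lambda_s+1/4$, so $\lambda_{k-\ell}\le4/\ell$. Let $G_s\in\mathcal F_{s-1}$ be the event that $q_j^i\ge b$ and $\xi_{j-1}\le M/12$ for all $k-\ell<j\le s$. The inequality above shows that $(1-e^{-\lambda_s\xi_s})1_{G_s}$ is a supermartingale for $k-\ell\le s\le k$. Given $\mathcal F_0$, its initial mean is at most $4/(\ell b)$.

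If the label is alive and $G_k$ holds, then $\xi_k\ge1$. This event therefore has conditional probability at most $7/(\ell b)$. Finally, $\mathbb P(\max_s\xi_s>M/12\mid\mathcal F_0)\le12/(Mb)$. □

## 4. Numerical convergence rate

The rate depends on the observability structure through
$$\gamma=\frac{1+2\beta r}{\sum_j(1+2\beta j)d_j}.$$
We have $\gamma\ge1/d$, with equality exactly when $r=0$.

In Sections 4.1 and 4.2 the rule is (R1) or (R2), and $\kappa d_0\ne2$. Define
$$k_\sharp=\begin{cases}1,&\kappa d_0\ge3,\\ n^{2\beta/(1+2\beta)},&\kappa d_0=1,\ r\ge1,\\ n,&\kappa d_0=1,\ r=0,\end{cases}$$
and
$$H=\min(M,k_\sharp)^{1/2},\qquad M_e=M/H,\qquad\mu=M/H^2,\qquad\Lambda=1+\log\mu.$$
The factor $H$ measures the loss of good particles by chance in the early resampling steps, and $M_e$ is the resulting effective ensemble size. We have
$$V_k=k^{-1/2}\quad(k\le k_\sharp),\qquad kV_k^\kappa\le k_\sharp^{1/2}(k_\sharp/k)^{\beta/2}\quad(k\ge k_\sharp).\tag{10}$$
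For $\kappa d_0\ge3$ this follows from $V_k\le k^{-d_0/2}$. For $\kappa d_0=1$ and $r\ge1$, it follows from $k^{1/2}t_k=(k/k_\sharp)^{1/2+\beta}$ and $V_k\le(kt_k)^{-1}$. In the remaining case $V_k=k^{-1/2}$ for all $k$.

### 4.1. Local estimates

We first show that particles near the truth survive as long as there are enough of them.

**Lemma 4.1.** *[Lower bound for the normalizing constant] There is $\eta\in(0,1]$ with the following property. Put $R_0=(1+\eta\log\mu)^{1/2}$. For every $\delta>0$ there is $K\ge2$ such that, whenever $k\le n$, $1\le R\le R_0$ and $M_eV(k,R)\ge K$, with probability at least $1-\delta$,*
$$Z_s\ge cB_l^{-1}V_ke^{-C_0R^2}\qquad(s\le k,\ s\in I_l).\tag{11}$$

*Proof.* Suppose first that $M<k_\sharp$. Then $R=1$, and the hypothesis gives $V_k>M^{-1/2}=V_M$, so $k<M$. Thus in all cases $\min(k,k_\sharp)\le H^2$, and $k>H^2$ implies $H^2=k_\sharp$.

Let $A=\{i:\|x^i\|_k\le R\}$. Its size is binomial, with mean at least $cMV(k,R)\ge cK$. For large $K$, therefore, $|A|\ge cMV(k,R)$ with probability at least $1-\delta/3$.

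By (2), (6) and (9), for $i\in A$ and $s\in I_l$ with $s\le k$,
$$q_s^i\le B_l^2V_se^{C_0R^2s/k}.$$
Hence $\Gamma_k(A)\le\sum_lB_l^4(w_l'+w_l'')$. Here $w_l'$ and $w_l''$ are the sums of $V_s^\kappa e^{2C_0R^2s/k}$ over those $s\in I_l$ with $s\le k/R^2$ and with $k/R^2<s\le k$, respectively.

We have $w_l'\le C2^lV_{2^l}^\kappa$. By (10), these bounds are at most $CH$ and decay geometrically on both sides of their largest term. At most $2+2\log_2R$ of the $w_l''$ are nonzero, and each is at most $kR^{4Q}V_k^\kappa e^{2C_0R^2}$ by (3). Subadditivity of $z\mapsto z^{a/4}$ now gives
$$\mathbb E\,\Gamma_k(A)^{a/4}\le C\big(H+kV_k^\kappa e^{C_1R^2}\big)^{a/4}$$
for a constant $C_1\ge1$. So, with probability at least $1-\delta/3$,
$$\Gamma_k(A)\le h:=K'\big(H+kV_k^\kappa e^{C_1R^2}\big),$$
where $K'$ depends only on $\delta$.

Put $\sigma=\beta/(4Q)\le\frac12$. We claim that
$$kV_k^{\kappa-1}\le H^2(HV_k)^{\sigma-1}.\tag{12}$$
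If $k\le H^2$, then $HV_k\ge1$ and $k=H^2(HV_k)^{-2}$, which gives (12). If $k>H^2$, then (3) gives $HV_k\ge(H^2/k)^Q$. So (10) yields $kV_k^\kappa\le H(HV_k)^\sigma$, which is again (12).

The hypothesis implies $HV_k\ge K/(\mu R^d)$. Choose $\eta=\sigma/(C_1+d)$. By (12),
$$\frac{kV_k^\kappa e^{C_1R^2}}{MV(k,R)}\le K^{-1/2}\mu^{-\sigma}R^de^{C_1R^2}\le CK^{-1/2}.$$
Also $H\le MV(k,R)/K$. Thus $4h/|A|\le\delta/3$ for large $K$. By Lemma 3.3, outside an event of total probability at most $\delta$, we have $W_s(A)\ge cMV(k,R)$ for all $s\le k$. Now (11) follows from (6) and (8). □

The next lemma evaluates the size of the most hidden block at the step where too few good particles remain.

**Lemma 4.2.** *[Collapse scale] Let $1\le K\le N$ and $R\ge1$. Let $k$ be the largest integer in $[1,n]$ with $NV(k,R)\ge K$. If $k<n$, then $NV(k,R)\le2^QK$ and*
$$\rho_r(k,R)\asymp\min(1,D),\qquad D:=(K/N)^\gamma(n/R^2)^{(\gamma d-1)/2}\ge(K/N)^{1/d}\ge Rn^{-1/2}.$$

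*Proof.* The first bound follows from (3). Put $z=Rn^{-1/2}$. Since $V(n,R)<K/N\le1$, we have $z^d<K/N$. This gives the two inequalities for $D=(K/N)^\gamma z^{1-\gamma d}$.

Let $a_j(s)=z(s/n)^{-(1/2+\beta j)}$, so that $\rho_j(s,R)=\min(1,a_j(s))$. These numbers are nondecreasing in $j$. Whenever $a_r(s)\le1$, multiplying them gives
$$a_r(s)=z^{1-\gamma d}V(s,R)^\gamma.$$
If $a_r(k)\le1$, this proves the claim. Otherwise $\rho_r(k,R)=1$, and there is a real $s\in(k,n)$ with $a_r(s)=1$. Then $1\le z^{1-\gamma d}V(k,R)^\gamma\le CD$. □

### 4.2. Global error

**Theorem 4.3.** *[Exact order] Assume (A0)–(A2). Let the rule be (R1) with $d_0\ne2$, or (R2) with $d_0\ne1$. Then*
$$E\asymp_Pe(n,M):=\min\Big\{1,\ n^{-1/2}+M_e^{-1/d}+M_e^{-\gamma}\Big(\frac n\Lambda\Big)^{(\gamma d-1)/2}\Big\}.\tag{13}$$

*Proof.* Fix $\delta$, and take $K$ and $R_0$ from Lemma 4.1. Note that $R_0^2\asymp\Lambda$. In this proof $K_1,K_2,\dots$ and the constants in $\asymp$ may depend on $\delta$. We discard a bounded number of events, each of probability at most $\delta$. In particular, we may assume that any fixed number of the $B_l$ are bounded by a constant depending on $\delta$.

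Since $M_e\ge M^{1/2}$, we may assume $M_e\ge K$. Let $k_*$ be the largest $k\le n$ with $M_eV(k,R_0)\ge K$.

*Step 1: early losses.* We show that $k_*\ge H^2/(4K^2)$. We also find an event $\Omega$, of probability at least $1-2\delta$, such that for every deterministic Borel set $S$,
$$\mathbb P\big(\Omega\cap\{\text{some label with }x^i\in S\text{ is alive at step }n\}\big)\le K_1M_e\,\pi(S).\tag{14}$$
If $H\le2K$, the first claim is trivial and the second is a union bound.

Otherwise the rule is (R1). Put $k_1=\lfloor H^2/K^2\rfloor$. By (10), $M_eV_{k_1}\ge K$, so $k_*\ge k_1\ge H^2/(4K^2)$. Apply Lemma 4.1 with $(k,R)=(k_1,1)$, and use $L_s\le B_l$. On an event $\Omega$ as required,
$$q_s^i\ge k_1^{-1/2}/K_2\qquad\text{for all }i\text{ and }k_1/2<s\le k_1.$$
Lemma 3.4 with $\ell=\lceil k_1/2\rceil$ bounds the conditional probability that $\Omega$ holds and label $i$ survives by $K_1/H$. Summing over the labels in $S$ proves (14).

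*Step 2: the case $k_*=n$.* Put $R=\max\{1,\sqrt n\,(K/M_e)^{1/d}\}$. Since $V(n,R)=\min(1,R/\sqrt n)^d$, we have $R\le R_0$ and $M_eV(n,R)\ge K$. The third term in (13) equals
$$M_e^{-1/d}\,Y^{1/d-\gamma},\qquad Y=M_e(\Lambda/n)^{d/2}.\tag{15}$$
Here $Y\ge1$, so $e(n,M)\asymp R/\sqrt n$.

By (6), (8) and Lemma 4.1, for every $\varphi\ge0$,
$$\sum_ip_n^i\varphi(x^i)\le\frac{K_3e^{C_0R^2}}{MV_n}\sum_iW_n^i\varphi(x^i)e^{-c_0\|x^i\|_n^2}.\tag{16}$$
The last sum has mean $M\int\varphi\,e^{-c_0\|x\|_n^2}d\pi$. Take $\varphi=\exp(c_0\|x\|_n^2/2)$. By (4) and Markov's inequality, the left side of (16) is at most $K_4e^{C_0R^2}$. Jensen's inequality then gives $X\le K_5R/\sqrt n$.

For the lower bound when $R=1$, take $\varphi=1\{\|x\|_n\le\zeta\}$. The right side of (16) has mean at most $CK_3\zeta^d$. For small $\zeta$, at least half of the weight thus lies outside this set, and $X\ge c\zeta/\sqrt n$.

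When $R>1$, apply (14) with $S=\{|x|\le\zeta M_e^{-1/d}\}$ and $\zeta$ small. This gives $X\ge\zeta M_e^{-1/d}\asymp R/\sqrt n$.

*Step 3: the case $k_*<n$.* Write $k=k_*$ and $\rho_j=\rho_j(k,R_0)$. By Lemma 4.2,
$$V(k,R_0)\asymp1/M_e,\qquad\rho_r\asymp e(n,M).$$
Lemma 4.1 with $R=R_0$, together with (2) and (6), gives for $k/2<s\le k$,
$$q_s^i\ge b(x^i):=K_6^{-1}V_k\exp\big(c\|x^i\|_k^2-C_0R_0^2\big).$$

Apply Lemma 3.4 with $\ell=\min(\lceil k/2\rceil,\lfloor H^2\rfloor)$. This equals $1$ under (R2), and it is at least $H^2/(8K^2)$ by Step 1. On the retained event, the expected number of labels that are alive at step $k$ and satisfy $\|x^i\|_k>R$ is at most
$$\frac{19M}\ell\int_{\|x\|_k>R}\frac{d\pi}{b(x)}\le K_7\,\mu\exp\big(C_0R_0^2-cR^2/2\big).$$
Since $\log\mu\le R_0^2/\eta$, this is at most $\delta$ for $R=K_8R_0$. Lost labels never return. Hence all the final particles lie in $S_0=\{\|x\|_k\le K_8R_0\}$, and so they satisfy $|x_j|\le K_9\rho_j$ for every $j$.

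Finally, for each $j$ and $0<\zeta\le1$,
$$\pi\big(S_0\cap\{|x_j|\le\zeta\rho_j\}\big)\le K_{10}\,\zeta\,V(k,R_0)\asymp\zeta/M_e.$$
By (14), for small $\zeta$ no final particle lies in this set. Thus every final particle satisfies $|x_j|\asymp\rho_j$ for every $j$. Since $\rho_j\le\rho_r$, we obtain $X\asymp\rho_r$.

In both cases the theorem follows from (1). □

The third term of (13) is due to resampling. Without resampling we have $W_k^i\equiv1$. Then (11) holds with $H=1$ and no upper restriction on $R$, and the argument of Step 2 gives $E\asymp_Pn^{-1/2}+M^{-1/d}$.

### 4.3. Borderline cases and adaptive resampling

Let $e_0(n,M)$ be the expression in (13) with $M_e$ replaced by $M$ and $\Lambda$ by $1$.

**Theorem 4.4.** *[Order up to logarithms] Assume (A0)–(A2). Let the rule be (R1) with $d_0=2$, or (R2) with $d_0=1$, or (R3). Fix $\alpha>0$ and let $n=\lfloor M^\alpha\rfloor$. There is $C$ such that, with probability tending to one as $M\to\infty$,*
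$$(\log M)^{-C}e_0(n,M)\le E\le(\log M)^Ce_0(n,M).$$

*Proof.* Put $\mathcal L=\log M$. All assertions below hold with probability tending to one. There are $O(\mathcal L)$ dyadic blocks, so $B_l\le\mathcal L^C$ for all $l$. By the maximal inequality, $W_k^i\le M^2$ for all $i$ and $k$.

Let $k_*$ be the largest $k\le n$ with $MV_k\ge\mathcal L^{C_2}$, where $C_2$ is a large constant. Let $J_k$ be the sum of $V_s^\kappa$ over the resampling times $s\le k$.

*Step 1: survival.* For each block with $2^l\le k_*$, put $m_l=\min(\max I_l,k_*)$ and $A_l=\{i:\|x^i\|_{m_l}\le1\}$. By Chebyshev's inequality, $|A_l|\ge cMV_{m_l}\ge c\mathcal L^{C_2}$ for all these $l$. By (6) and (9), $\Gamma_k(A_l)\le\mathcal L^CJ_k$ for $k\le m_l$, with $C$ independent of $C_2$. For large $C_2$, Lemma 3.3 and a union bound over $l$ give
$$k\le k_*,\quad J_k\le\mathcal L^5\quad\Longrightarrow\quad Z_k\ge\mathcal L^{-C}V_k.\tag{17}$$
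If such a $k$ is a resampling time, each label alive after it satisfies $M^2\ge W_k^i\ge Z_k/L_k(\theta_i)$. Hence $L_k(\theta_i)\ge M^{-4}$, and (6) gives
$$\|x^i\|_k^2\le C\mathcal L.\tag{18}$$

*Step 2: $J_{k_*}\le\mathcal L^5$.* For (R1) and (R2) we have $\kappa d_0=2$. So $V_s^\kappa\le1/s$, and $J_n\le C\mathcal L$.

For (R3), we claim that
$$\log(L_{s'}/L_s)=o(1)\quad\text{uniformly for }s<s'\le s(1+\mathcal L^{-3})\text{ and }\|x\|_s^2\le C\mathcal L.$$
Consider the increments of the three terms in (7). By Lemma 3.1, the quadratic term contributes $O(\mathcal L^{-2})$. The last term contributes $O(\mathcal L^{-2})$, because $\max_s|\varepsilon_s|\le\mathcal L$. To $G_{s'}-G_s$ we apply (5) with $b=C\mathcal L^{-3/2}$ and $R=C\mathcal L^{1/2}$. Its supremum exceeds $\mathcal L^{-1/4}$ with probability at most $C\exp(-c\mathcal L^{3/2})$. A union bound over the at most $n^2$ pairs proves the claim.

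Consequently, after a resampling time $s$ at which (18) holds, the effective sample size stays above $\vartheta M$ up to step $s(1+\mathcal L^{-3})$. We now use induction over the successive resampling times up to $k_*$. As long as $J\le\mathcal L^5$, (18) holds, so each block contains at most $\mathcal L^3+1$ resampling times, including the next one. Since $V_s\le s^{-1/2}$, the value of $J$ at that next time is at most $C\mathcal L^3\le\mathcal L^5$. This closes the induction.

*Step 3: conclusion.* We now have $Z_k\ge\mathcal L^{-C}V_k$ for all $k\le k_*$. Arguing as in (16),
$$\sum_ip_{k_*}^i\exp\big(c_0\|x^i\|_{k_*}^2/2\big)\le\mathcal L^C.\tag{19}$$
If $k_*=n$, then $e_0\asymp n^{-1/2}$, and (19) gives $X\le\mathcal Ln^{-1/2}$. Taking $\varphi=1\{\|x\|_n\le\mathcal L^{-C'}\}$, with $C'$ large, gives the lower bound as before.

Suppose that $k_*<n$. We claim that there is a resampling time in $[k_*\mathcal L^{-C_3},k_*]$, for a large constant $C_3$. Only (R3) needs proof.

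If there is none, consider $S=\{\|x\|_{k_*}^2\le\mathcal L\}$. By (19), $S$ carries at least half of the weight at step $k_*$. The effective sample size is at least $\vartheta M$, so by Cauchy–Schwarz $S$ contains at least $\vartheta M/4$ particles. Thus $S$ carried weight at least $\vartheta/4$ just after the last resampling time $s<k_*\mathcal L^{-C_3}$, or at $s=0$ if there has been none.

On the other hand, (4) and the maximal inequality give
$$\sup_k\ M^{-1}\sum_{x^i\in S}W_k^i\le\mathcal L^{d+1}V_{k_*}.$$
For $s\ge1$, (8) and (17) then bound the weight of $S$ by
$$\mathcal L^CV_{k_*}/V_s\le\mathcal L^C(s/k_*)^{1/2}\le\mathcal L^{C-C_3/2}.$$
For $s=0$ the bound is $\mathcal L^C/M$. For large $C_3$ this is a contradiction, which proves the claim.

By (18) and (2), all the final particles now satisfy $\|x\|_{k_*}\le\mathcal L^{C_4}$ for some $C_4$. The expected number of initial particles in this set with $|x_r|\le\mathcal L^{-C_5}\rho_r(k_*,1)$ is at most $C\mathcal L^{C_2+dC_4-C_5}$, which tends to zero for large $C_5$. Hence $X$ equals $\rho_r(k_*,1)$ up to powers of $\mathcal L$. Lemma 4.2, with $N=M$, $K=\mathcal L^{C_2}$ and $R=1$, completes the proof. □

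### 4.4. Choice of the assimilation times

Let $r\ge1$, so that part of the state is hidden. Put $d_e=d+\frac23$ for (R1) with $d_0=1$, and $d_e=d$ in all other cases.

**Corollary 4.5.** *[Optimal step] Assume (A0)–(A2), $r\ge1$ and $\beta=1$. Define*
$$\alpha_0=\frac2{d_e},\qquad\alpha_1=\frac{2\gamma}{\gamma d_e-1}.$$

*(i) Under each of (R1)–(R3), if $n=\lfloor M^\alpha\rfloor$ with $\alpha>0$, then in probability*
$$-\frac{\log E}{\log M}\longrightarrow\min\Big\{\frac\alpha2,\ \gamma\Big(1-\frac\alpha{\alpha_1}\Big)_+\Big\}.$$
*This exponent increases up to $\alpha=\alpha_0$ and then decreases to zero at $\alpha=\alpha_1$.*

*(ii) In the setting of Theorem 4.3, $\min_ne(n,M)\asymp M^{-1/d_e}$. If $d_e>d$, this order is attained exactly when $n\asymp M^{\alpha_0}$. If $d_e=d$, it is attained exactly when $cM^{\alpha_0}\le n\le CM^{\alpha_0}\log M$. If $n=\lfloor M^\alpha\rfloor$ with $\alpha>\alpha_1$, then $E\asymp_P1$.*

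*Proof.* If $d_e=d$, substitute $M_e=M$ in (13) and (15), or use $e_0$, and recall that $\gamma d>1$.

If $d_e>d$ and $n\le M^{3/2}$, then $M_e=Mn^{-1/3}$. The first two terms of (13) balance at $n=M^{\alpha_0}$, where $Y\ge1$. For $n=M^\alpha$, the third term is $M^{-\gamma(1-\alpha/\alpha_1)}\Lambda^{(1-\gamma d)/2}$.

For $n\ge M^{3/2}$ we have $M_e=M^{1/2}$ and $\Lambda=1$, and the third term increases with $n$. It remains to check that it is already at least one at $n=M^{3/2}$. This means $\alpha_1\le3/2$, or equivalently $\gamma(3d-2)\ge3$. The last inequality follows from $\sum_j(2j+1)d_j\le1+(2r+1)(d-1)$ and $r\ge1$. □

The damage is done at the beginning of the window. It can therefore be avoided by spacing the early observations more widely.

**Corollary 4.6.** *[Graded times] Assume (A0)–(A2) and $r\ge1$. Fix $\alpha,\epsilon>0$, let $n=\lfloor M^\alpha\rfloor$, and take $\beta\le\min\{1,\epsilon/(2\alpha(r+1))\}$. Under each of (R1)–(R3), with probability tending to one,*
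$$E\le M^\epsilon\big(n^{-1/2}+M^{-1/d}\big).$$

*Proof.* We have $H\le n^\beta$ and $1\le\gamma d\le1+2\beta r$. So both $e$ and $e_0$ are at most $2n^{\beta(r+1)}(n^{-1/2}+M^{-1/d})$. Apply Theorems 4.3 and 4.4. □

This is nearly the best possible order. Indeed, $n^{-1/2}$ is the error of the optimal filter, and $M^{-1/d}$ is the order of the distance from the truth to the nearest initial particle.

## 5. Examples

We evaluate the formulas on the uniform grid, with priors satisfying (A0).

### 5.1. Linear model

The first test problem of [12] is $du/dt=b$, with $u$ observed and $b$ known. Here $d=1$ and $r=0$. Under (R1), Theorem 4.3 gives $E\asymp_Pn^{-1/2}+M^{-1/2}$. The error saturates, and no step is too small.

Now let $b$ be unknown as well. Then $d_0=d_1=1$ and $\gamma=3/4$. For $n\le M^{3/2}$,
$$E\asymp_Pn^{-1/2}+n^{1/6}M^{-1/2}+\frac{n^{1/2}M^{-3/4}}{\big(1+\log(Mn^{-2/3})\big)^{1/4}}.$$
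The error is of order $M^{-3/8}$ at $n=M^{3/4}$, of order $(M\log M)^{-1/4}$ at $n=M$, and of order one for $n\ge M^{3/2}$.

### 5.2. Nonlinear models

The same formula holds for the population equation of [12], $du/dt=-z(1-u/A)u$, when $u$ is observed and the rate $z$ is unknown. Assumption (A2) holds on any compact rectangle with $0<u<A$.

For the Lorenz-63 system with $u_1$ observed, the map $u\mapsto(u_1,\dot u_1,\ddot u_1)$ is a diffeomorphism on $\{u_1>0\}$. So (A2) holds on compact boxes in that region, with $\gamma=5/9$.

For a second-order system with all of its $m$ positions observed, $d_0=d_1=m$ and $\gamma=3/(4m)$.

Corollary 4.5 gives the following values. The entries for (R3), and for (R2) with a scalar output, are exact up to logarithms.

| Model | Rule | Best $n$ | Best error | $\alpha_1$ |
|---|---|---|---|---|
| Scalar output, $d=2$ | (R1) | $M^{3/4}$ | $M^{-3/8}$ | $3/2$ |
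| Scalar output, $d=2$ | (R2), (R3) | $M$ | $M^{-1/2}$ | $3$ |
| Lorenz-63 | (R1) | $M^{6/11}$ | $M^{-3/11}$ | $15/14$ |
| Lorenz-63 | (R2), (R3) | $M^{2/3}$ | $M^{-1/3}$ | $5/3$ |
| Scalar output, $d\ge2$ | (R1) | $M^{6/(3d+2)}$ | $M^{-3/(3d+2)}$ | $\frac{6(2d-1)}{(3d-2)(d+1)}$ |
| $m\ge3$ positions | all | $M^{1/m}$ | $M^{-1/(2m)}$ | $3/m$ |

## 6. Conclusion

Under (A0)–(A2), the balance proposed in [12] exists whenever part of the state is seen only through derivatives of the output. The best step is a power of the ensemble size, determined by the observability structure and the resampling rule. The order of the ODE solver plays no role. Smaller steps increase the error with respect to the true state, and graded observation times remove this loss up to an arbitrarily small power.

We have not determined the logarithmic factors in Theorem 4.4. Models with process noise, and filters that move particles after resampling, are outside the present analysis.
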